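# PilotMark: Optimal Equal Error Rates for Distortion-Free Multi-Bit Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-bit watermarks allow a provider to recognize text from a large language model (LLM) and to read a payload from it. The analysis of MirrorMark uses Gaussian approximations to predict how the equal error rate (EER) depends on the payload and on the number of pseudorandom draws per step. We analyze this dependence rigorously, for models whose next-token probabilities are at most $1/K$ and detectors that read the draws of the emitted tokens. With $N$ draws per step and $R$ payload nats per token, the optimal EER exponent is exactly $\min\{C_n,I_n-R\}$, where $n=\min\{N,K\}$ and $C_n,I_n$ are explicit. We attain it with PilotMark, a polynomial-time scheme. For $R<I_n-C_n$, its EER is within a factor $1+o(1)$ of the best zero-bit EER, so a payload of linear length is asymptotically free. For tournament sampling and large $K$, we show that the zero-bit exponent grows by $0.0597$ per layer up to depth $5.33\ln K$, and then stays between $0.318\ln K$ and $0.4\ln K$. Gumbel-max sampling reaches $(1-o(1))\ln K$.

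## 1 Introduction

Distortion-free watermarks correlate generated tokens with a secret key while preserving the distribution of the text. Two widely used samplers are Gumbel-max (Aaronson & Kirchner (2022)) and the tournament of SynthID-Text (Dathathri et al. (2024)). MirrorMark (Anonymous) gives both a payload by reflecting the outputs of their pseudorandom function (PRF).

The main theorem of that paper relates the EER on $T$ tokens to the number $\#\mathrm{PRF}$ of draws per step. For a single $m$-bit symbol, it states

$$\log \mathrm{EER}_{\rm Gumbel}\sim-\Theta\big(T(\ln\#\mathrm{PRF})^2-m\big),\qquad \log \mathrm{EER}_{\rm tour}\sim-\Theta\big(\Gamma(c)^2\,T\log\#\mathrm{PRF}\big).\tag{1}$$

The second formula is derived for $m=1$ and the weighted mean score, and its collision factor $\Gamma(c)$ depends on the depth in an undetermined way. Both formulas assume approximately independent tokens and use normal approximations far into the tails. A later version (Jiang et al. (2026)) keeps this method. As Section 4 shows, the quadratic rate in (1) is unattainable.

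Other work gives zero-bit error exponents (Li et al. (2025)), limits for couplings of entire texts with no budget on draws (He et al. (2026); Huang et al. (2026)), and multi-bit guarantees that pay for a union bound over messages (Zhang et al. (2026)). To our knowledge, the optimal trade-off among EER, payload and draws has not been determined, nor has the EER exponent of a deep tournament.

In this work, we determine that trade-off exactly and introduce PilotMark, which attains it. We also analyze tournaments of every depth, optimizing over all scores. The guarantees allow dependent tokens and any number of message positions. Appendix A discusses related work and the origin of the tools we use.

## 2 Warm up: Samplers, Mirroring and Error Rates

Let $\mathcal P_K$ be the class of autoregressive models on $V\ge K$ tokens in which every next-token distribution $p$ satisfies $\max_x p(x)\le1/K$. The *flat model* is uniform on $K$ tokens at every step. We treat the PRF as ideal: step $t$ has a fresh table of independent uniform vectors $g_t(x)\in[0,1)^d$, one per token. Integrals are over the unit cube.

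### 2.1 Sampling and Mirroring

Gumbel-max sampling has $d=1$ and emits the maximizer of $g_t(x)^{1/p(x)}$. Tournament sampling has $d=L$. It places $2^L$ independent samples from $p$ in a knockout bracket and decides layer $\ell$ by the $\ell$-th coordinate of $g_t$. The MirrorMark paper counts $\#\mathrm{PRF}=2^{L+1}-2$ for it.

For any sampler, write $U_t=g_t(X_t)$ for the draw of the emitted token and $f_p$ for its density. A union bound gives $f_p\le V$.

A *mirrored scheme* chooses a centre $\psi\in[0,1)^d$ before reading the table, applies $\Psi(u;\psi)=(2\psi-u)\bmod 1$ to every entry, and runs its sampler. It may instead use the *null symbol*, which leaves the table unchanged. Either way the table remains uniform, so the text distribution is preserved.

### 2.2 Detection

A general scheme has auxiliary shared randomness $\zeta$, independent of the tables. This holds schedules and centres and is not counted in $\#\mathrm{PRF}$. The encoder may use the message, the model, $\zeta$, the whole past, private randomness, and the entries it draws from the current table. These must include the entry of the emitted token. For each message, the text must have the model's distribution.

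The detector and decoder are arbitrary functions of $(\zeta,U_1,\dots,U_T)$. This covers the log, weighted mean and Bayesian scores of MirrorMark, with its scheduling hashes idealized as part of $\zeta$. Under the null hypothesis the text is independent of the key, so the $U_t$ are independent and uniform.

The false negative rate (FNR) and the probability of decoding any bit incorrectly are maximized over messages and over $\mathcal P_K$. With FPR denoting the false positive rate, we set $\mathrm{EER}=\max\{\mathrm{FPR},\mathrm{FNR}\}$. Optimizing a threshold recovers the usual crossing point.

A sequence of schemes has *rate* $R$ if it carries at least $RT/\ln2$ bits for large $T$ and its decoding error tends to zero. For a family of schemes, the *EER exponent* $E(R)$ is the supremum of $\liminf_{T\to\infty}-T^{-1}\ln\mathrm{EER}$ over its sequences of rate $R$.

## 3 PilotMark

PilotMark has three components: a sampler that uses its draws efficiently, a pilot of adaptive length, and a detector that does not search over messages. The last two also work with either sampler of Section 2.1.

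### 3.1 Sampling Distinct Candidates

Fix an integer $n\le K$. Partition $[0,n)$ into half-open intervals of lengths $np(x)\le1$ and draw a private uniform $\omega\in[0,1)$. Select the tokens whose intervals contain $\omega,\omega+1,\dots,\omega+n-1$. This is systematic sampling (Madow (1949)). Emit the selected token with the largest scalar draw.

The $n$ candidates are distinct. Token $x$ is a candidate with probability $np(x)$ and then wins with probability $1/n$. The sampler is therefore distortion-free and uses $n$ draws. For every admissible $p$,

$$f_p(u)=\beta_n(u):=nu^{n-1}.\tag{2}$$

### 3.2 Adaptive Pilot

Fix a probability density $G$ on $[0,1)^d$, a level $\theta>0$ and a block length $q$. The payload consists of $H$ symbols $M_1,\dots,M_H$ of $m$ bits each. The key contains independent uniform centres $\psi_{t,M}$ for all steps and symbol values.

**Algorithm 1: Pilot-based encoder**

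1. Use the null symbol up to and including the first step $\sigma$ at which $\prod_{t\le\sigma}G(U_t)\ge e^{\theta T}$.
2. For $j=1,\dots,H$, generate the next $q$ tokens with centres $\psi_{t,M_j}$.
3. Use the null symbol on any remaining steps. In all cases, stop after $T$ tokens.

### 3.3 Decoding and Detection

The receiver recomputes $\sigma$. It decodes each block by maximizing $\prod_tG(\Psi(U_t;\psi_{t,M}))$ over $M$.

For detection, fix any zero-bit test on $T$ tokens. The receiver declares a watermark if **either** $\sigma\le T$ **or** that test accepts $(U_1,\dots,U_T)$. On a typical text, the pilot ends early and leaves room for the payload. On the rare texts that might be missed, it never ends, and the zero-bit test receives all $T$ tokens.

## 4 Theoretical EER

For a density $f$, define its Chernoff information and its relative entropy against the uniform density:

$$C(f)=-\ln\min_{0\le s\le1}\int f^s,\qquad I(f)=\int f\ln f .$$

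For real $n>1$, we have $\int\beta_n^s=n^s/(1+s(n-1))$. With $a_n=\ln n/(n-1)$, this gives

$$C_n:=C(\beta_n)=a_n-1-\ln a_n,\qquad I_n:=I(\beta_n)=\ln n-1+1/n .$$

In particular, $C_2=0.05966\ldots$ and $I_2=0.19314\ldots$. Let $Z_T\sim\mathrm{Gamma}(T,1)$, and define $e_T(n)$ by

$$e_T(n)=\Pr(Z_T\le z_T)=\Pr(Z_T>nz_T),\tag{3}$$

where $z_T$ is the unique point at which the two probabilities agree.

**Theorem 4.1.** *In the setting of Section 2, the following statements hold. The proof is in Appendix B.*

***(i) Gumbel-max sampling.*** *Let $K>1$ be real. Let $p^*$ have $\lfloor K\rfloor$ entries equal to $1/K$, with any remaining mass on one more token, and put $f^*(u)=\sum_{x:p^*(x)>0}u^{1/p^*(x)-1}$. Mirrored Gumbel-max schemes have*

$$E_{\rm Gumbel}(R)=\min\{C(f^*),\,I(f^*)-R\},\qquad 0\le R<I(f^*).$$

*For integer $K$, this equals $\min\{C_K,I_K-R\}$.*

***(ii) Tournament sampling.*** *For each $\varepsilon\in(0,1)$ there is $K_\varepsilon$ with the following property. Let $K\ge K_\varepsilon$ and $L\ge1$ be integers, let $J=\min\{I_2L,\ln K\}$, and let $0\le R<(1-\varepsilon)J$. Mirrored $L$-layer tournaments satisfy*

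$$\min\{(1-\varepsilon)C_2L,\ 0.318\ln K,\ (1-\varepsilon)J-R\}\ \le\ E_{\rm tour}(R)\ \le\ \min\{C_2L,\ 0.4\ln K,\ J-R\}.$$

***(iii) Arbitrary sampling.*** *Let $N,K\ge2$ be integers and $n=\min\{N,K\}$. The family of all schemes with $\#\mathrm{PRF}\le N$ has*

$$E(R)=\min\{C_n,\,I_n-R\},\qquad 0\le R<I_n .$$

*Every such scheme, even with no payload, has $\mathrm{EER}\ge e_T(n)$ for every $T$. At each rate $R<I_n-C_n$, PilotMark has $\mathrm{EER}=(1+o(1))e_T(n)$.*

*In all three parts, PilotMark comes arbitrarily close to the stated lower bound on the exponent, in time polynomial in $T$ when the other parameters are fixed.*

The theorem changes (1) in three ways.

First, the Gumbel-max exponent is $C_K=\ln K-\ln\ln K-1+o(1)$. A quadratic rate is impossible even for a detector that knows the model and the entire key. Under the flat model, the joint law of watermarked text and key is at most $K^T$ times the product of their marginals. Hence $1-\mathrm{FNR}\le K^T\,\mathrm{FPR}$ and $\mathrm{EER}\ge1/(1+K^T)$, a special case of the bound of Huang et al. (2023). The derivation of (1) uses this same model, with $K$ proportional to $V$.

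Second, the payload penalty in (1) can be removed up to the rate $I_n-C_n=\ln\ln n+o(1)$. Beyond it, each additional nat costs exactly one nat of exponent.

Third, the tournament exponent is linear in $\log\#\mathrm{PRF}$ only up to a depth of order $\ln K$. The bounds in (ii) agree up to the $\varepsilon$ terms when $L\le5.33\ln K$, and at every depth when $R\ge0.682\ln K$. For large $K$, a deep tournament carries asymptotically as much payload as Gumbel-max, but reaches at most about 40% of its zero-bit exponent.

## 5 Evaluations

Table 1 evaluates the formulas at equal draw budgets. The tournament column uses the bound $C_2L$, which Appendix B.2 proves for every $K$. These are calculated values, and we report no LLM experiments.

Table 1: EER exponents for $K\ge62$, and the payload available at the optimal exponent.

| #PRF | Layers | Tournament (upper bound) | PilotMark (optimal) | Free bits per token |
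|---|---|---|---|---|
| 2 | 1 | 0.060 | 0.060 | 0.19 |
| 6 | 2 | 0.119 | 0.385 | 0.83 |
| 14 | 3 | 0.179 | 0.798 | 1.32 |
| 62 | 5 | 0.298 | 1.761 | 1.99 |

As $L$ grows with $\#\mathrm{PRF}\le K$, the ratio of the two exponent columns tends to $\ln2/C_2\approx11.6$.

## 6 Conclusion

We determined the optimal trade-off among EER exponent, payload and pseudorandom draws, and showed that an adaptive pilot attains it. We also found the initial slope of the tournament exponent and proved that deep tournaments lose a constant fraction of the optimum.

We did not determine that fraction within $[0.318,0.4]$, and the threshold $K_\varepsilon$ from our proof is very large. Parts (i) and (iii) need no large-$K$ assumption. All parts assume fresh tables, unedited text and some entropy at every step. Making the pilot robust to edits remains open.

## References

S. Aaronson and H. Kirchner. Watermarking of large language models. Talk, 2022.

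Anonymous. MirrorMark: A distortion-free multi-bit watermark for large language models. Manuscript under double-blind review.

D. Bahri and J. Wieting. A watermark for black-box language models. arXiv:2410.02099, 2024.

P. Batorski, P. Spurek, and P. Swoboda. CertMark: Distortion-free multi-bit watermarking with certified decoding. arXiv:2609.33332, 2026.

S. Borade, B. Nakiboğlu, and L. Zheng. Unequal error protection: An information-theoretic perspective. *IEEE Trans. Inf. Theory*, 55, 2009.

R. Chen, Y. Wu, X. Cui, J. Zhang, and H. Huang. More haste, less speed: Weaker single-layer watermark improves distortion-free watermark ensembles. arXiv:2602.11793, 2026.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23, 1952.

S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 634, 2024.

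P. Fernandez, A. Chaffin, K. Tit, V. Chappelier, and T. Furon. Three bricks to consolidate watermarks for large language models. *WIFS*, 2023.

Z. Gao et al. Watermarking post-trained language models on the entropy frontier. arXiv:2612.22262, 2026.

H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu. Fundamental trade-offs in multi-bit watermarking of stochastic processes. arXiv:2605.08826, 2026.

B. Huang et al. Towards optimal statistical watermarking. arXiv:2312.07930, 2023.

Y.-S. Huang, C. Tian, and K. Narayanan. Optimal multi-bit generative watermarking schemes under worst-case false-alarm constraints. arXiv:2604.08759, 2026.

Y. Jiang, M. Kordi Boroujeny, S. Suresh Kumar, and K. Zeng. MirrorMark: Generalizable mirrored sampling for multi-bit LLM watermarking. arXiv:2601.22246, 2026.

X. Li, F. Ruan, H. Wang, Q. Long, and W. J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. *Ann. Statist.*, 53, 2025.

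R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, 1997.

W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20, 1949.

N. Merhav. Codeword or noise? Exact random coding exponents for slotted asynchronism. arXiv:1308.4572, 2013.

G.-H. Park, J.-H. Lee, H.-Y. Kwak, and D.-Y. Yun. WeaveMark: Robust and scalable multi-bit LLM watermarking via coded payload spreading. arXiv:2609.02177, 2026.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 56, 2010.

O. Zamir. Excuse me, sir? Your language model is leaking (information). arXiv:2401.10360, 2024.

W. Zhang, K. Pang, M. Bai, S. Gan, and L. Zhu. PIVOT: Distribution-preserving multi-bit watermarking with minimax-optimal scoring. arXiv:2611.24109, 2026.

## A Related Work

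### A.1 Zero-bit watermarking

Li et al. (2025) studied worst-case error exponents under a bound on the largest token probability and identified $f^*$ as least favorable for Gumbel-max. The case $R=0$ of part (i) is essentially their result combined with Chernoff's theorem. Bahri & Wieting (2024) watermark by choosing among independently sampled candidates. Section 3.1 follows that idea but makes the candidates distinct.

Dathathri et al. (2024) and Chen et al. (2026) showed that successive layers give diminishing returns. Gao et al. (2026) showed that the mutual information between key and token approaches the full entropy geometrically in the depth. Part (ii) shows that, for our detectors, the EER exponent nevertheless stays a constant factor below the optimum. Its proof uses moment and change-of-measure methods familiar from branching random walks (Lyons (1997)).

### A.2 Multi-bit watermarking

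He et al. (2026) and Huang et al. (2026) optimize couplings of entire texts and count a wrong message as a miss. We keep detection and decoding errors separate, as the EER of MirrorMark does. Batorski et al. (2026) certify decoding, and Zhang et al. (2026) bound detection and recovery errors for a specific sampler.

Park et al. (2026) reserve fixed layers for detection. The closest precursor of our pilot is Zamir (2024), who plants a zero-bit watermark before the payload and uses feedback during encoding. We add the two-part detection rule, which preserves the zero-bit FNR, and prove its optimality. Related channel-coding ideas appear in Borade et al. (2009) and Merhav (2013). Lemma B.1 uses standard random coding, and Lemma B.2 uses the hypothesis-testing converse of Polyanskiy et al. (2010).

## B Proof for Theorem 4.1

The lower bounds on exponents use Lemma B.1 and the upper bounds use Lemma B.2. All four lemmas are stated and proved in Section B.4.

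### B.1 Gumbel-max sampling

The emitted draw has distribution function $\sum_xp(x)u^{1/p(x)}$ (Fernandez et al. (2023); Li et al. (2025)). The map $a\mapsto au^{1/a}$ is convex. The extreme points of the set of distributions with $\max p\le1/K$ are the permutations of $p^*$. Thus every $f_p$ stochastically dominates $f^*=f_{p^*}$.

Since $f^*$ is increasing, for $s\in[0,1]$ we get

$$\int f_p(f^*)^{s-1}\le\int(f^*)^s,\qquad \int f_p\ln f^*\ge I(f^*).$$

Also $u^{K-1}\le f^*(u)\le V$. Lemma B.1 with $F=G=f^*$ gives the lower bound. Lemma B.2, applied to the model that always uses $p^*$, gives the upper bound. ∎

### B.2 Tournament sampling

Fix one generation step. From now on $g_\ell(x)$ denotes the value of $x$ in layer $\ell$, and we extend the table to infinitely many layers. Given the table, let $w_\ell$ be the law of the winner of an $\ell$-layer bracket. The two finalists of that bracket are independent samples from $w_{\ell-1}$, so $w_0=p$ and

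$$w_\ell(x)=w_{\ell-1}(x)\xi_\ell(x),\qquad \xi_\ell(x)=w_{\ell-1}(x)+2\sum_zw_{\ell-1}(z)\mathbf 1\{g_\ell(z)<g_\ell(x)\}.\tag{4}$$

Here $0\le\xi_\ell\le2$, and $w_\ell(x)$ is a martingale in $\ell$. Write $\mathbb E_{x,u}$ for expectation given $g(x)=u$. Then

$$f_p(u)=\sum_x\mathbb E_{x,u}\,w_L(x),\qquad \mathbb E_{x,u}[\xi_\ell(x)\mid\text{earlier layers}]=w_{\ell-1}(x)+2(1-w_{\ell-1}(x))u_\ell .\tag{5}$$

Put $h=\ln K$ and $\mu(s)=\int(2u)^s\,du=2^s/(1+s)$. For $1/K\le\delta\le1/25$, let $\tau_x$ be the first layer with $w_\ell(x)>\delta$, and let $\tau=\min_x\tau_x$. Finally, define

$$A_{r,\rho}(u)=(2u)^r\mu(\rho)+46\sqrt\delta .$$

#### Step 1: The upper bounds $C_2L$ and $J-R$

By (5), adding layer $\ell$ multiplies $f_p$ by $a+2(1-a)u_\ell$, for some $a\in[0,1]$ depending on $u_1,\dots,u_{\ell-1}$. For $s\in[0,1]$, concavity gives

$$\int(a+2(1-a)u)^s\,du\ge a+(1-a)\mu(s)\ge\mu(s).$$

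Hence $\int f_p^s\ge\mu(s)^L$ and $C(f_p)\le C_2L$. By convexity of $y\ln y$, each layer adds at most $I_2$ to $I(f_p)$. For the flat model we also have $f_p\le K$, so $I(f_p)\le J$. Lemma B.2 gives both bounds, for every $K$.

#### Step 2: A score for the payload

Take $\lambda=(1-\varepsilon/2)/I_2$, $L'=\min\{L,\lfloor\lambda h\rfloor\}$ and $G(u)=\prod_{\ell\le L'}2u_\ell$. By (5), the $\ell$-th marginal of $f_p$ is $\bar a_\ell+2(1-\bar a_\ell)u$, where $\bar a_\ell=\mathbb E\sum_xw_{\ell-1}(x)^2$.

With $\delta$ as in Lemma B.4, we have $\bar a_\ell\le\delta+\Pr(\tau\le\lambda h)\to0$ as $K\to\infty$, uniformly in $p$ and $\ell\le L'$. For large $K$, therefore,

$$\int f_p\ln G=\sum_{\ell\le L'}\big(I_2-\bar a_\ell/2\big)\ge(1-\varepsilon)J.\tag{6}$$

This $G$ is bounded and satisfies $\int G^{-1/2}<\infty$.

#### Step 3: A score for detection

In this step $\delta$ is a constant, chosen below. Set

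$$s=1/\ln2-1,\qquad r=1.194,\qquad \rho=1.525.$$

We construct one function $F$ with $f_p\le F$ for all admissible $p$. Split $\mathbb E_{x,u}w_L(x)$ into three cases.

*Case $\tau_x>L$.* While $w_{\ell-1}(x)\le\delta$, the conditional mean in (5) is at most $A_{1,0}(u_\ell)$. This case contributes at most $p(x)\prod_{\ell\le L}A_{1,0}(u_\ell)$.

*Case $\tau=\tau_x=j\le L$.* Here $w_L(x)\le1\le\delta^{-2}w_j(x)^2\mathbf 1\{\tau\ge j\}$. By Lemma B.3, applied $j$ times, the contribution is at most $\delta^{-2}p(x)^2\prod_{\ell\le j}A_{2,0}(u_\ell)$.

*Case $\tau=j<\tau_x=k\le L$.* Some $y\ne x$ has $w_j(y)>\delta$. Also $w_k(x)>\delta$, and $2^{k-j}w_j(x)>\delta$ because weights at most double in a layer. On this event,

$$w_L(x)\le1\le\delta^{-r-\rho}\,2^{(r-1)(k-j)}\sum_{y\ne x}w_j(y)^\rho\,w_j(x)^{r-1}w_k(x)\,\mathbf 1\{\tau\ge j,\ \tau_x\ge k\}.$$

Take expectations of the right side, using (5) on layers $k,\dots,j+1$ and Lemma B.3 on layers $j,\dots,1$.

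Now sum the three cases over $x$ and use $\sum_xp(x)^a\le K^{1-a}$ for $a\ge1$. This proves $f_p\le F$, where

$$\begin{aligned}F(u)={}&\prod_{\ell\le L}A_{1,0}(u_\ell)+\frac1{\delta^2K}\sum_{j=1}^L\prod_{\ell\le j}A_{2,0}(u_\ell)\\&+\frac{K^{2-r-\rho}}{\delta^{r+\rho}}\sum_{1\le j<k\le L}2^{(r-1)(k-j)}\prod_{\ell\le j}A_{r,\rho}(u_\ell)\prod_{j<\ell\le k}A_{1,0}(u_\ell).\end{aligned}$$

Let $\chi_1=\int A_{1,0}^s$, $\chi_2=\int A_{2,0}^s$ and $\chi_3=\int A_{r,\rho}^s$. Subadditivity of $y\mapsto y^s$ gives

$$\int F^s\le\chi_1^L+\frac{K^{-s}}{\delta^{2s}}\sum_{j\ge1}\chi_2^j+\frac{K^{-s(r+\rho-2)}}{\delta^{s(r+\rho)}}\sum_{j\ge1}\chi_3^j\sum_{i\ge1}\big(2^{(r-1)s}\chi_1\big)^i .$$

As $\delta\to0$, we have $\chi_1\to\mu(s)=e^{-C_2}$ and $\chi_2\to\mu(2s)<1$. Moreover,

$$\begin{aligned}\ln\chi_3&\to\ln\mu(rs)+s\ln\mu(\rho)=-0.057955\ldots+0.057908\ldots<0,\\ \ln\big(2^{(r-1)s}\chi_1\big)&\to0.059529\ldots-0.059660\ldots<0 .\end{aligned}$$

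Fix $\delta$ so that the three series converge and $\chi_1\le e^{-(1-\varepsilon/2)C_2}$. Both $s$ and $s(r+\rho-2)$ exceed $0.3182$. Hence, for a constant $D_\varepsilon$ independent of $K$ and $L$,

$$\int F^s\le e^{-(1-\varepsilon/2)C_2L}+D_\varepsilon K^{-0.3182}.$$

Put $C=\min\{(1-\varepsilon)C_2L,\ 0.318h\}$. The right side is at most $e^{-C}(e^{-\varepsilon C_2/2}+D_\varepsilon K^{-0.0002})$, which is at most $e^{-C}$ for large $K$. Since $f_p\le F$, we also have $\int f_pF^{s-1}\le e^{-C}$. Lemma B.1 and (6) give the lower bound in (ii).

#### Step 4: The upper bound $0.4\ln K$

Let $p$ be flat and fix a token $x$ in its support. By symmetry, $f_p(u)=K\,\mathbb E_{x,u}w_L(x)$. Since $f_p^s\ge\min\{1,f_p\}$ for all $s\in[0,1]$, Lemma B.2 reduces our task to proving

$$\int\min\{1,f_p\}\ge K^{-0.4}\quad\text{for all large }K\text{ and all }L.\tag{7}$$

The density for $L$ layers is a marginal of the density for $L+1$ layers. By Jensen's inequality, the left side is nonincreasing in $L$. We may therefore take $L$ as large as needed.

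The idea is that another token $y$ first eliminates almost all competitors. After that, $x$ nearly doubles its weight whenever it beats $y$. It can then win with values that look unremarkable to the detector.

**A change of measure.** Define

$$d_x=\ln2-\tfrac1{1.57},\qquad d_y=\ln2-\tfrac1{2.6},\qquad\lambda_1=\frac1{d_y}=3.24115\ldots,\qquad\lambda_3=\frac{1-\lambda_1d_x}{\ln2}=1.17988\ldots$$

Note that $0<d_x<d_y$, $\lambda_1<1/I_2$ and $\lambda_1d_x<0.19$. Fix a small $\nu>0$.

For another supported token $y$, write $u_\ell=g_\ell(x)$, $v_\ell=g_\ell(y)$ and $c_\ell=1-w_\ell(x)-w_\ell(y)$. Let $Q_y$ be the law of the table obtained by changing only the pairs $(u_\ell,v_\ell)$, independently across layers, in three consecutive phases.

| Phase | Number of layers | Law of $(u,v)$ |
|---|---|---|
| 1 | $\lfloor(1-\nu)\lambda_1h\rfloor$ | independent, with densities $\beta_{1.57}$ and $\beta_{2.6}$ |
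| 2 | $\lceil7\nu h\rceil$ | uniform on $(0.95,1)\times(0.9,0.95)$ |
| 3 | $\lceil(\lambda_3+\nu)h\rceil$ | $Z=-\ln(1-u)\sim\mathrm{Gamma}(1.4,1)$; given $Z$, $-\ln(1-v)$ is uniform on $(0,Z)$ |

Let $\ell^*$ be the total length of the phases, and assume $L\ge\ell^*$. We analyze each phase under $Q_y$ as $K\to\infty$.

**Phase 1.** Take $\delta=K^{-\gamma}$, with $\gamma<\nu$ small enough for Lemma B.4 at $\lambda=\lambda_1$. By Lemma B.3, Markov's inequality and a union bound, with probability $1-o(1)$ every layer $\ell\le\tau$ of this phase satisfies

$$|\xi_\ell(x)-2u_\ell|\le\delta^{1/4},\qquad|\xi_\ell(y)-2v_\ell|\le\delta^{1/4},\qquad u_\ell,v_\ell\ge1/h.$$

The means of $\ln2u_\ell$ and $\ln2v_\ell$ are $d_x$ and $d_y$. By the strong law of large numbers, with probability $1-o(1)$ and uniformly over $j\le\tau$ in this phase,

$$\ln w_j(x)=-h+jd_x+o(h),\qquad\ln w_j(y)=-h+jd_y+o(h).$$

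Both are at most $-\nu h+o(h)<\ln\delta$. So $\tau$ can occur in this phase only through a third token, which has probability $o(1)$ by Lemma B.4. With probability $1-o(1)$, the phase thus ends with

$$w(y)\ge K^{-2\nu},\qquad w(x)=K^{-1+(1-\nu)\lambda_1d_x+o(1)}\le K^{-0.8}.\tag{8}$$

**Phase 2.** Write $c=c_{\ell-1}$. Call layer $\ell$ *good* if the tokens outside $\{x,y\}$ with values above $v_\ell$ have total weight at most $c/5$. Their expected weight is at most $c/10$, so the layer is good with conditional probability at least $1/2$. In a good layer, (4) gives

$$\xi_\ell(x)\ge1,\qquad c_\ell\le c(0.4+0.6c),\qquad 1-c_\ell\ge(1-c)(1+0.6c).$$

The odds $(1-c)/c$ therefore grow by a factor of at least $1.6$, and $1.6^{7\nu h}\ge K^{3\nu}$.

All layers of the phase are good with conditional probability at least $2^{-\lceil7\nu h\rceil}$. In that case the phase ends with $c\le K^{-\nu}$. The weight of $x$ has not decreased, and it is at most $K^{-0.8}2^{\lceil7\nu h\rceil}=o(1)$. In particular, $w(y)>1/2$.

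**Phase 3.** Since $v_\ell<u_\ell$, (4) gives

$$\mathbb E[c_\ell\mid\text{earlier layers},u_\ell,v_\ell]\le c_{\ell-1}\big(c_{\ell-1}+2(1-v_\ell)\big).$$

We have $\mathbb E\ln(2(1-v))=\ln2-0.7<0$. Choose a constant $\kappa>0$ with $\mathbb E\ln(\kappa+2(1-v))<0$, and let $\Pi_j$ be the running product of $\kappa+2(1-v_\ell)$ within this phase. The negative drift gives $\sup_j\Pi_j\le K^{\nu/4}$ with probability $1-o(1)$.

For large $K$, the process $c_j/\Pi_j$, stopped when $c_j$ first exceeds $K^{-\nu/2}$, is a nonnegative supermartingale starting at most at $K^{-\nu}$. By Ville's inequality, it stays below $K^{-3\nu/4}$ with probability at least $1-K^{-\nu/4}$. On these two events, $c_j\le K^{-\nu/2}$ throughout the phase.

Now $\xi_\ell(x)\ge w_{\ell-1}(x)+2w_{\ell-1}(y)$. This is always at least $1-K^{-\nu/2}$, and it is at least $2-3K^{-\nu/2}$ while $w_{\ell-1}(x)\le K^{-\nu/2}$. Also

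$$(\lambda_3+\nu)\ln2>1-(1-\nu)\lambda_1d_x .$$

By (8), the weight of $x$ must exceed $K^{-\nu/2}$ during the phase. It subsequently retains a fraction $1-o(1)$ of that weight, so $w_{\ell^*}(x)\ge K^{-\nu}$.

**The cost of the change.** Let $P$ be the original law. Write $dQ_y/dP=W W_y$, where $W$ is the density of the $u$'s and $W_y$ is the conditional density of the $v$'s given the $u$'s. Their factors in a Phase 2 layer both equal $20$. In a Phase 3 layer they are $Z^{0.4}/\Gamma(1.4)$ and $1/(Z(1-v))$, respectively, where $\Gamma$ is the gamma function.

We have $\mathbb E\ln Z=-0.0613845\ldots$ and $\ln\Gamma(1.4)=-0.1196129\ldots$. Apply the law of large numbers separately in Phases 1 and 3. Up to $O(\nu)+o(1)$, the quantities $h^{-1}\ln W$ and $h^{-1}\ln W_y$ then equal

$$\begin{aligned}\lambda_1I_{1.57}+\lambda_3\big(0.4\,\mathbb E\ln Z-\ln\Gamma(1.4)\big)&=0.3974\ldots,\\ \lambda_1I_{2.6}+\lambda_3\big(0.7-\mathbb E\ln Z\big)&=2.0007\ldots\end{aligned}$$

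Let $B_y$ be the event that $w(y)>1/2$ at the end of Phase 2 and

$$w_{\ell^*}(x)\ge K^{-\nu},\qquad W_y\ge K^2,\qquad WW_y\le K^{2.399}.$$

For small $\nu$ and large $K$, multiplying the conditional probabilities of the three phases gives

$$Q_y(B_y)\ge(1-o(1))2^{-\lceil7\nu h\rceil}\ge K^{-5\nu}.$$

Therefore $P(B_y)\ge K^{-2.399-5\nu}$.

**Completing the bound.** The events $B_y$ are disjoint, because only one token can have weight above $1/2$ at a given layer. Let $B$ be their union. Under $P$ we have $\mathbb E_{x,u}W_y=1$, so Markov's inequality gives $P(B\mid g(x)=u)\le1/K$. It follows that

$$K\,\mathbb E_{x,u}[w_L(x)\mathbf 1_B]\le\min\{1,f_p(u)\}.$$

The event $B$ depends only on the first $\ell^*$ layers. Integrating over $u$ and using the martingale property,

$$\int\min\{1,f_p\}\ge K\,\mathbb E[w_{\ell^*}(x)\mathbf 1_B]\ge(K-1)K^{-1.399-6\nu}.$$

With $6\nu<0.001$, this proves (7) and completes (ii). ∎

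### B.3 Arbitrary sampling

**Converse.** Use the flat model, fix a message, and condition on $\zeta$ and the past. Let $S\subseteq[0,1)^d$ have volume $|S|$. The event $U_t\in S$ requires that one of the $K$ supported tokens has its entry in $S$. It also requires that one of the at most $N$ examined tokens has its entry in $S$. Each newly examined entry is uniform and independent of those already seen, even when it is chosen adaptively. Hence

$$\Pr(U_t\in S\mid\zeta,U_{<t})\le1-(1-|S|)^n.$$

In particular, $U_t$ has a conditional density $f_t\le n$. For every $a\ge0$,

$$\int(f_t-a)_+=\sup_S\Big(\int_Sf_t-a|S|\Big)\le\max_{0\le y\le1}\big(1-(1-y)^n-ay\big)=\int(\beta_n-a)_+ .$$

Both densities are bounded and integrate to one. Piecewise linear approximation then gives $\int\Phi(f_t)\le\int\Phi(\beta_n)$ for every continuous convex $\Phi$. Lemma B.2 yields $E(R)\le\min\{C_n,I_n-R\}$.

Consider the test $-\sum_t\ln U_t\le z_T$. It is a likelihood-ratio test for $\beta_n$ against the uniform density, at some threshold $\gamma$. Under $\beta_n$, the variable $-\ln U_t$ is exponential with rate $n$. By (3), both errors of the test equal $e_T(n)$. Inequality (9) of Lemma B.2 therefore gives

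$$\gamma\,\mathrm{FPR}+\mathrm{FNR}\ge(1+\gamma)e_T(n)$$

for every scheme, and so $\mathrm{EER}\ge e_T(n)$.

**Achievability.** At $z=a_nT$, both gamma tails in (3) equal $e^{-C_nT+o(T)}$, by Cramér's theorem with rate function $y-1-\ln y$. Their crossing value lies between them, so $e_T(n)=e^{-C_nT+o(T)}$.

Use the sampler of Section 3.1, the test just described, and $G=\beta_n$. By (2), the draws under the null symbol are independent with density $\beta_n$ for every model in $\mathcal P_K$. Lemma B.1 gives rate $R$ with

$$\mathrm{EER}\le e_T(n)+e^{-\theta T}\qquad\text{for each }0<\theta<I_n-R.$$

Letting $\theta$ approach $I_n-R$ gives the exponent. If $R<I_n-C_n$, choose $\theta>C_n$. The second term is then $o(e_T(n))$. ∎

### B.4 Lemmas

We use Ville's inequality in the following form: a nonnegative supermartingale with initial value $a$ reaches the level $y$ with probability at most $a/y$.

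**Lemma B.1.** *Fix a distortion-free sampler. Let $G$ be a bounded density with $\int G^{-s_0}<\infty$ for some $s_0>0$, and put $J_G=\inf_p\int f_p\ln G$. Suppose that the zero-bit test has errors $\alpha_0$ (FPR) and $\alpha_1$ (FNR) when the null symbol is used throughout. If $\theta>0$ and $\theta+R<J_G$, then PilotMark has rate $R$ for suitable $q,H$ and $m=O(\log T)$, and*

$$\mathrm{FPR}\le\alpha_0+e^{-\theta T},\qquad\mathrm{FNR}\le\alpha_1.$$

*In particular, suppose that $F>0$ almost everywhere and that, for some $s\in[0,1]$, we have $\int F^s\le e^{-C}$ and $\sup_p\int f_pF^{s-1}\le e^{-C}$. Then $E(R)\ge\min\{C,J_G-R\}$ for $0\le R<J_G$.*

*Proof.* Under the null hypothesis, $\prod_{j\le t}G(U_j)$ is a martingale with mean one. Ville's inequality gives the FPR bound.

Run the pilot encoder and the zero-bit encoder with the same tables and private randomness. Their outputs agree unless $\sigma\le T$, in which case PilotMark declares a watermark. Every miss of PilotMark is thus a miss of the zero-bit test.

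For decoding, choose $\theta+R<J''<J'<J_G$. Apply $e^{-ay}\le1-ay+\frac12a^2y^2e^{a|y|}$ with $y=\ln G$. Since $f_p\le V$, the assumptions on $G$ give $\int f_pG^{-a}\le1-aJ_G+O(a^2)$ as $a\downarrow0$, uniformly in $p$. Fix $a\in(0,1)$ for which this is at most $e^{-aJ'}$. Set

$$t_0=\Big\lceil\frac{\theta T}{J''}\Big\rceil,\qquad q=\Big\lceil\frac{2\ln T}{a(J'-J'')}\Big\rceil,\qquad m=\Big\lfloor\frac{qJ''}{\ln2}\Big\rfloor,\qquad H=\Big\lfloor\frac{T-t_0}q\Big\rfloor .$$

Then $mH\ln2=(J''-\theta-o(1))T\ge RT$ for large $T$.

Given the past, the correctly mirrored draw has density $f_p$ for the current $p$. Successive conditioning and Markov's inequality give $\Pr(\sigma>t_0)\le e^{a(\theta T-t_0J')}\to0$.

Condition on a pilot with $\sigma\le t_0$, so that all blocks fit. Let $S$ be the score of the correct symbol in one block. Given the draws and the centres actually used, each wrong symbol has independent uniform centres, so its score has mean one. The probability that any wrong score reaches $S$ is therefore at most

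$$\mathbb E\min\{1,2^m/S\}\le2^{am}\,\mathbb ES^{-a}\le e^{-aq(J'-J'')}\le T^{-2}.$$

A union bound over the blocks shows that the decoding error tends to zero. Decoding takes $O(2^mT)$ evaluations of $G$, which is polynomial in $T$.

For the last claim, use the zero-bit test $\prod_tF(U_t)\ge1$. Markov's inequality and successive conditioning give $\alpha_0,\alpha_1\le e^{-CT}$. Now let $\theta$ approach $J_G-R$. ∎

**Lemma B.2.** *Let $f$ be a bounded density that is positive almost everywhere. Suppose that, under some model in $\mathcal P_K$ and every message, the density $f_t$ of $U_t$ given $(\zeta,U_{<t})$ satisfies $\int\Phi(f_t)\le\int\Phi(f)$ for all continuous convex $\Phi$. Let $\Lambda_T=\prod_{t\le T}f(Y_t)$, with independent uniform $Y_t$. Write $P_0$ for the null law and $P_M$ for the law under message $M$. For every event $A$ observable by the receiver and every $\gamma>0$,*

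$$\gamma P_0(A)+P_M(A^c)\ge\mathbb E\min\{\gamma,\Lambda_T\}.\tag{9}$$

*Consequently, $E(R)\le\min\{C(f),(I(f)-R)_+\}$. For mirrored schemes, the hypothesis holds with $f=f_p$ under the model that always uses $p$.*

*Proof.* The likelihood ratio of $P_M$ to $P_0$ is $\prod_tf_t(U_t)$. The left side of (9) is thus at least $\mathbb E_0\min\{\gamma,\prod_tf_t(U_t)\}$. Each function $y\mapsto\mathbb E\min\{\gamma,y\Lambda_j\}$ is concave. Replacing $f_T,f_{T-1},\dots,f_1$ by $f$, in that order, can therefore only decrease the expectation. This proves (9).

Take $A$ to be the detection event and $\gamma=1$. Chernoff's theorem (Chernoff (1952)) states that $\mathbb E\min\{1,\Lambda_T\}=e^{-TC(f)+o(T)}$. Hence $E(R)\le C(f)$.

Next, let $A_M$ be the event that a watermark is declared and message $M$ is decoded. These events are disjoint, so some $M$ has $P_0(A_M)\le e^{-RT}\,\mathrm{FPR}$. Take $\gamma=e^{T(I(f)+\nu)}$ with $\nu>0$. The right side of (9) is at least $\mathbb E[\Lambda_T\mathbf 1\{\Lambda_T\le\gamma\}]$, which tends to one by the law of large numbers under $f$. Since the decoding error vanishes,

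$$\big(e^{T(I(f)+\nu-R)}+1\big)\,\mathrm{EER}\ge1-o(1).$$

Letting $\nu\downarrow0$ gives the second bound.

Finally, in a mirrored scheme $f_t$ is a mixture of measure-preserving rearrangements of $f_p$. Jensen's inequality gives the hypothesis. ∎

**Lemma B.3.** *In the notation of Section B.2, condition on earlier layers with $\tau\ge\ell$. If the layer-$\ell$ values of a set $S$ of at most three tokens are also fixed, then $\mathbb E(\xi_\ell(z)-2g_\ell(z))^2\le2\delta$ for $z\in S$. Consequently, for $x\ne y$, $r\in[1,2]$ and $\rho\in\{0\}\cup[1,2]$,*

$$\mathbb E_{x,u}\big[\xi_\ell(x)^r\xi_\ell(y)^\rho\mid\text{earlier layers}\big]\le A_{r,\rho}(u_\ell).$$

*Proof.* Write $w=w_{\ell-1}$ and $g=g_\ell$. By (4),

$$\xi_\ell(z)-2g(z)=w(z)(1-2g(z))+2\sum_{z'\ne z}w(z')\big(\mathbf 1\{g(z')<g(z)\}-g(z)\big).$$

The terms from $S$ total at most $5\delta$ in absolute value. The others are independent and centered, with total variance at most $\sum_{z'}w(z')^2\le\delta$. The second moment is therefore at most $25\delta^2+\delta\le2\delta$.

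On $[0,2]^2$, the function $(a,b)\mapsto a^rb^\rho$ is $16$-Lipschitz in each variable. Replacing $\xi_\ell(x)$ and $\xi_\ell(y)$ by $2g(x)$ and $2g(y)$ changes the expectation by at most $32\sqrt{2\delta}\le46\sqrt\delta$. Averaging over $g(y)$ finishes the proof. ∎

**Lemma B.4.** *Fix $0<\lambda<1/I_2$, and put $\delta=K^{-\gamma}$ for a sufficiently small fixed $\gamma>0$. Then $\Pr(\tau\le\lambda h)\to0$ as $K\to\infty$, uniformly in admissible $p$. If all values of two tokens $x,y$ are fixed arbitrarily, the same holds for the event that $\tau\le\lambda h$ and $w_\tau(z)>\delta$ for some $z\notin\{x,y\}$.*

*Proof.* Since $\mu(1)=1$ and $(\ln\mu)'(1)=I_2$, we can choose $\rho\in(1,2]$ with $\lambda\ln\mu(\rho)<\rho-1$. Let $z$ be a token whose values are not fixed. The second-moment bound of Lemma B.3 gives $\mathbb E[\xi_\ell(z)^\rho\mid\text{earlier layers}]\le\mu(\rho)+46\sqrt\delta$ on $\{\tau\ge\ell\}$. Summing over such tokens, either probability is at most

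$$\sum_{j\le\lambda h}\delta^{-\rho}\sum_z\mathbb E\big[w_j(z)^\rho\mathbf 1\{\tau\ge j\}\big]\le\delta^{-\rho}K^{1-\rho}\sum_{j\le\lambda h}\big(\mu(\rho)+46\sqrt\delta\big)^j=K^{\gamma\rho+1-\rho+\lambda\ln\mu(\rho)+o(1)}.$$

The exponent is negative for small $\gamma$. ∎
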